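# The exact power of rank tests of independence in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance correlation $t$-test extracts $\nu=n(n-3)/2$ degrees of freedom from $n$ high dimensional observations. We determine how many are available when each of the two samples is first replaced by multivariate ranks, for the best possible notion of rank. The alternatives are normal, with unknown means, identity marginal covariances, and a $p\times q$ cross-covariance matrix $\Sigma$ of operator norm at most $1/2$. Dependence is measured by $\theta=\|\Sigma\|_F^2/\sqrt{pq}$. Let $n,p,q\to\infty$, with $p$ and $q$ of the same order and no condition on $p/n$. When $\theta\sqrt{\nu_*}$ stays bounded, the maximin power of level $\alpha$ rank tests is $\Phi(\theta\sqrt{\nu_*}-z_\alpha)+o(1)$. Here
$$\nu_*=n+\nu\,\Psi\Big(\frac{\log n}{p}\Big)\Psi\Big(\frac{\log n}{q}\Big)$$
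for an explicit function $\Psi$. Thus, in this model, ranks can be as efficient as the $t$-test if and only if $p=o(\log n)$. If $p\gg\sqrt n\log n$, the best rank test on $n$ observations has the power of the $t$-test on $\sqrt{2n}$ observations. For weak dependence, a finite sample upper bound on power is also proved in all dimensions.

*AMS subject classifications:* primary 62G10; secondary 62H15, 62H20.

*Keywords:* dCor; multivariate ranks; optimal transport; multivariate independence; efficiency; high dimension.

## 1. Introduction

A coefficient of dependence is easiest to interpret when its null distribution does not depend on the marginal laws. Ranks provide such coefficients for two real variables. For two random vectors, one can either let the dimension grow or define multivariate ranks. This paper compares the two approaches.

### 1.1. Overview and background

Székely and Rizzo [18] took the first approach. They corrected the bias of distance correlation and obtained a Student $t$ limit for vectors with iid coordinates, as the dimensions increase. The $t$-test was studied further in [21, 7]. Han and Shen [11] found its limiting power against normal alternatives and proved that its detection rate is minimax optimal.

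The second approach rests on optimal transport [10]. Each sample is matched to a reference grid, and the test uses only the two matchings. The tests of Deb and Sen [5] and of Shi, Drton and Han [17] are of this kind, and they are exactly distribution-free. In every fixed dimension, suitable scores lose no efficiency against normal alternatives [4, 16].

Deb, Bhattacharya and Sen [4] leave the theory in growing dimension open. For the two-sample problem they report encouraging simulations, whereas Ghosh et al. [8] give examples in which a transport rank test fails. One would like to know whether such failures belong to a particular construction or to ranking itself.

We answer this question for tests of independence. Theorem 1 gives the limiting maximin power in the normal model, with the exact constant, optimized over all ranking rules and all statistics of the ranks. It holds for comparable dimensions tending to infinity at any rate. The optimal rule of Section 4 encodes about $\min(p,1.59\log n)$ random projections, and then orders observations by their distance from the sample mean.

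The closest lower bounds in the literature concern correlation problems under communication constraints. Hadar et al. [9] treat scalar correlations, and Sahasranand and Tyagi [15] find the order of the number of bits needed to test a vector against a scalar. Counting bits does not determine the answer here. We also use the symmetry of ranks under relabeling, which acts irreducibly on the $\nu$-dimensional space behind the $t$-test.

Two ideas in the proof are borrowed. Integrating a second order bound along a Gaussian path comes from work on pseudorandomness [14, 1]. Moving an existing correlation into auxiliary randomness is used in [9].

### 1.2. Preliminaries and notation

The data are matrices $X$ ($n\times p$) and $Y$ ($n\times q$) with iid rows $(X_i,Y_i)$, where $n\ge4$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The Euclidean norm of a vector is $|\cdot|$. Put
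$$\ell=\log n,\qquad J=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \gamma_p=\min\Big\{1,\frac{\ell}{\min(p,n)}\Big\},\qquad W(x)=\frac{xx^\top-pI}{\sqrt p},$$
where in $W(x)$ the number $p$ is the number of columns of $x$.

If $\xi$ has iid standard normal entries and $B$ is symmetric, then $E\langle W(\xi),B\rangle^2=2\|B\|^2$. By hypercontractivity, the $L^s$ norm of $\langle W(\xi),B\rangle$ is at most $C_s\|B\|$.

A tilde marks the analogue for the second sample of an object defined for the first. The variable $g$ is standard normal, $\Phi$ is its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $V\prec b$ if, for each finite $s$, the $L^s$ norm of $V$ is at most $C_s\ell^{C_s}b$.

Section 2 defines the problem, Section 3 contains the main results, and Section 4 constructs the optimal test. Section 5 is a summary, and the proofs are in the Appendix.

## 2. Definitions and motivation

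### 2.1. Rank tests

**Definition 1.** A *ranking rule* is a measurable, possibly randomized, map $S$ that assigns the ranks $1,\dots,n$ to the rows of a data matrix. It must be *equivariant*: permuting the rows permutes the ranks in the same way, in distribution. A *rank test* rejects independence with probability $\phi(S(X),\tilde S(Y))$, where $S$ and $\tilde S$ are ranking rules randomized independently.

The rules and $\phi$ may also depend on a common random seed, such as a random grid, if equivariance holds for each value of the seed.

Under independence, $S(X)$ and $\tilde S(Y)$ are independent uniform permutations. Every rank test is therefore distribution-free. The definition covers transport ranks with any cost, grid and scores, and rankings by depth or along a space filling curve. It does not cover coordinatewise ranks, whose joint law depends on the distribution of the vector.

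### 2.2. The alternatives

Let $\mathcal A(\theta)$ be the set of normal laws with arbitrary mean and covariance matrix
$$\begin{pmatrix}I_p&\Sigma\\ \Sigma^\top&I_q\end{pmatrix},\qquad \|\Sigma\|_{\rm op}\le\tfrac12,\qquad \theta(\Sigma):=\frac{\|\Sigma\|^2}{\sqrt{pq}}=\theta .$$
We write $P_\Sigma$ for the law of the sample when the mean is zero. For fixed $\alpha\in(0,1)$, define
$$\beta^*(\theta)=\sup_{\text{level }\alpha\text{ rank tests}}\ \inf_{\mathcal A(\theta)}E\,\phi(S(X),\tilde S(Y)).$$

In high dimension, $\theta$ is asymptotic to the squared distance correlation. If $n,p,q\to\infty$ and $n\theta$ is bounded, the $t$ statistic is asymptotically normal with mean $\theta\sqrt\nu$ and variance one [11, Theorems 2.2 and 3.1]. The power of the $t$-test is then
$$\Phi(\theta\sqrt\nu-z_\alpha)+o(1).\tag{2.1}$$

### 2.3. Motivation

The distances in a sample are equivalent to its centered Gram matrix, a symmetric matrix with zero row sums. Such matrices form a space of dimension $\nu+n$. Those with zero diagonal form the $\nu$-dimensional space $\mathcal U$ of U-centered matrices [18, 19]. The orthogonal complement of $\mathcal U$ consists of the matrices $JDJ$ with $D$ diagonal.

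Let $B_{\mathcal U}$ be the projection of $B$ on $\mathcal U$. Let $m(B)$ be the centered diagonal of $B$, divided by $\sqrt{1-2/n}$. For symmetric matrices with zero row sums,
$$\langle B,\tilde B\rangle=\langle B_{\mathcal U},\tilde B_{\mathcal U}\rangle+m(B)\cdot m(\tilde B)+\frac{\operatorname{tr}B\,\operatorname{tr}\tilde B}{n-1}.\tag{2.2}$$

Under permutations, $\mathcal U$ is the irreducible module of shape $(n-2,2)$, and it occurs once in the space of symmetric matrices [6]. By Schur's lemma, a ranking rule retains the same fraction of the variance in all $\nu$ directions of $\mathcal U$. This fraction is small in high dimension, because a ranking has only $n!$ values. The other $n$ directions correspond to the distances from the sample mean, which ranks can record almost perfectly.

### 2.4. Degrees of freedom of ranks

**Definition 2.** Let $\Psi$ be the least concave majorant of $(1-e^{-2t})^2$ on $[0,\infty)$. Explicitly,
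$$\Psi(t)=\begin{cases}\kappa t,&t\le t_0,\\ (1-e^{-2t})^2,&t\ge t_0,\end{cases}$$
where $t_0=0.628\ldots$ is the positive root of $e^{2t}=1+4t$, and $\kappa=(1-e^{-2t_0})^2/t_0=0.814\ldots$. Put
$$\nu_*=n+\nu\,\Psi(\ell/p)\,\Psi(\ell/q).$$

*Numerical illustration.* Table 1 evaluates these formulas. By Corollary 1 below, the last row is asymptotically the sample size at which the $t$-test matches the best rank test.

**Table 1.** Values for $n=10\,000$ and $p=q$.

| $p$ | 5 | 10 | 100 | 1000 | 10 000 |
|---|---|---|---|---|---|
| $\Psi(\ell/p)$ | 0.950 | 0.708 | 0.075 | 0.0075 | 0.00075 |
| $\sqrt{2\nu_*}$ | 9504 | 7082 | 763 | 160 | 142 |

## 3. The power of rank tests in high dimension

We shall show that (2.1), with $\nu_*$ in place of $\nu$, is the best power that ranks can guarantee. The full data may separate the relevant alternatives from the null almost perfectly, so we do not expand the likelihood ratio. We bound the Laplacian of the power function instead.

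Call a rule *invariant* if the law of its output is unchanged by translations and orthogonal transformations of the sample. Appendix A.6 reduces the upper bounds to invariant rules.

**Lemma 1.** *Let $(X,Y)\sim P_\Sigma$, with any $n\ge1$, $\|\Sigma\|_{\rm op}\le1/2$ and $\theta=\theta(\Sigma)$. Let $f(X)$ and $\tilde f(Y)$ take values in one Euclidean space and be unchanged when their arguments are multiplied on the right by orthogonal matrices. Let $\Lambda<\infty$ be the product of their $L^2$ norms. Then, for an absolute constant $C$,*
$$\big|E\langle f,\tilde f\rangle-\langle Ef,E\tilde f\rangle\big|\le C\theta\Lambda,\tag{3.1}$$
$$\Big|E\langle f,\tilde f\rangle-\langle Ef,E\tilde f\rangle-\frac\theta2\sum_{i,j}\big\langle E[fW_{ij}(X)],E[\tilde fW_{ij}(Y)]\big\rangle\Big|\le C\theta^2\Lambda.\tag{3.2}$$

Now fix invariant rules, a value of the common seed, and $\varepsilon\in(0,1/2]$. For $\|\Sigma\|_{\rm op}\le\varepsilon/2$, realize $P_\Sigma$ as
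$$X=\sqrt{1-\varepsilon}\,\xi+\sqrt\varepsilon\,Z,\qquad Y=\sqrt{1-\varepsilon}\,\tilde\xi+\sqrt\varepsilon\,\tilde Z .$$
Here $\xi$, $\tilde\xi$ and $(Z,\tilde Z)$ are independent, the first two are standard normal, and $(Z,\tilde Z)\sim P_{\Sigma/\varepsilon}$. Write $S=S(X)$ and define
$$M=E[W(\xi)\mid S,Z],\qquad L=\langle M,\tilde M\rangle .$$
By translation invariance, $S$ depends on $\xi$ only through $J\xi$. Hence
$$\sqrt p\,M=H-pJ,\qquad H=E[J\xi\xi^\top J\mid S,Z].$$
Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $H$ on $\mathbf 1^\perp$.

**Lemma 2.** *The power $F(\Sigma)=E\phi$ has Laplacian*
$$\Delta F(\Sigma)=\sqrt{pq}\,(1-\varepsilon)^{-2}E[\phi L].$$

**Lemma 3.** *Let $\mathcal E$ be the event that the observed value of $S$ has conditional probability at least $e^{-n(\ell+1)}$ given $Z$.*

i. *$P(\mathcal E)\ge1-e^{-n}$, and on $\mathcal E$ we have $\sum_j(\lambda_j-p)^2/\max(\lambda_j,p)\le4n(\ell+1)$.*

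ii. *$E\|M\|^2\le Cn^2\gamma_p$.*

iii. *If $n\to\infty$, $p=o(n)$ and $\delta\in(0,1/2)$ is fixed, then with probability tending to one*
$$\sum_{\lambda_j>\delta n}\lambda_j^2\le(1+C\delta)\,n^2p\,\Psi(\ell/p).$$

For a function $A$ of $(S,Z)$, let $A'$ denote a conditionally independent copy given $Z$, and put $\chi(A)^2=E\langle A,A'\rangle^2$.

**Lemma 4.** *Let $A(S,Z)$ and $\tilde A(\tilde S,\tilde Z)$ be equivariant, orthogonally invariant in $Z$ and $\tilde Z$, and have finite fourth moments. Suppose both take values in $\mathcal U$, or both in the zero-sum vectors. Let $N$ be the dimension of that space. Then*
$$E\langle A,\tilde A\rangle^2\le\frac{E\|A\|^2\,E\|\tilde A\|^2}{N}+C_\varepsilon\,\theta(\Sigma)\,\chi(A)\chi(\tilde A).$$

**Proposition 1.** *Let $n,p,q\to\infty$ with $p\asymp q$ and $\varepsilon$ fixed. Take any sequences of invariant rules and of matrices with $\|\Sigma\|_{\rm op}\le\varepsilon/2$ and $\theta(\Sigma)=O(\nu_*^{-1/2})$. Then for every real $t$,*
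$$\limsup E\Big(\frac{L}{2\sqrt{\nu_*}}-t\Big)_+\le E(g-t)_+ .$$

These statements are proved in Appendices A.1–A.5.

**Theorem 1.** *Let $n,p,q\to\infty$ with $p\asymp q$, and let $\theta\sqrt{\nu_*}\to h\in[0,\infty)$. Then*
$$\beta^*(\theta)\longrightarrow\Phi(h-z_\alpha).$$

The next bound also covers fixed sample sizes and unrelated dimensions.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge4$, $p,q\ge1$ and $\theta\sqrt{pq}\le\min(p,q)/500$,*
$$\beta^*(\theta)\le\alpha+C\theta\sqrt{n+n^2\gamma_p\gamma_q}.$$

The upper bounds are proved in Appendix A.6, and attainment in Theorem 1 is proved in Appendix A.8. Comparing Theorem 1 with (2.1) gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the $t$-test based on $n_t\sim\sqrt{2\nu_*}$ observations has the same limiting power as the best rank test based on $n$ observations. In particular, $n_t/n\to1$ if and only if $p=o(\log n)$. If $p=q$, then*
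$$n_t\sim\begin{cases}n\,(1-n^{-2/p})^2,&p\le(\log n)/t_0,\\ \kappa\,n\log n/p,&(\log n)/t_0\le p=o(\sqrt n\log n),\\ \sqrt{2n},&p/(\sqrt n\log n)\to\infty.\end{cases}$$

**Remark 1.** The upper bounds use only that each summary is equivariant and has at most $n^n$ values. They remain true if either ranking is replaced by an unweighted spanning tree or a first nearest neighbor graph, provided the test has level $\alpha$ on $\mathcal A(0)$. They also hold for every class of alternatives containing $\mathcal A(\theta)$.

## 4. Construction of an optimal rank test

Fix a small $\delta>0$ and a rate $R>0$. We need an integer $k_0$ and a partition of $\mathbb R^{k_0}$ into at most $e^{k_0R}$ cells of equal standard normal probability, each a finite union of polyhedra. Its centroid map $c(x)=E[x\mid\text{cell}]$ must satisfy
$$E|c(x)|^2\ge(1-\delta)k_0(1-e^{-2R}).\tag{4.1}$$
Such partitions exist; see Appendix A.8.

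Let $k$ be the largest multiple of $k_0$ not exceeding $\min\{p,(1-\delta)\ell/R\}$. The product partition of $\mathbb R^k$ has at most $n^{1-\delta}$ cells. Denote its centroid map also by $c$, and put $\Gamma=E[cc^\top]$. Then
$$0\preceq\Gamma\preceq I,\qquad \operatorname{tr}\Gamma^2\ge k(1-\delta)^2(1-e^{-2R})^2.\tag{4.2}$$

The ranking rule is as follows.

i. Divide the ranks $1,\dots,n$ as evenly as possible into groups, one for each cell.

ii. Draw a uniform $p\times k$ orthonormal frame $U$. Fill the groups with observations so that as many as possible go to the group of the cell containing $U^\top(X_i-\bar X)$. Choose uniformly among the optimal allocations.

iii. Within each group, order the observations by $|X_i-\bar X|$, breaking ties at random.

Choose a continuous function $\psi$ on $[0,1]$ with $\int\psi=0$, $\int\psi^2=1$ and $\rho:=\int\psi\,\Phi^{-1}\ge1-\delta$. The rank of observation $i$ determines two scores. The first is the centroid belonging to its group. The second is $\psi$ evaluated at its relative rank within the group. Center each score over $i$, and call the results $\hat a_i$ and $\hat u_i$.

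Obtain $\hat b_i$ and $\hat v_i$ from $Y$ in the same way, with a rate $\tilde R$. The test rejects for large values of
$$T=\frac1{2\sqrt{pq}}\Big(\Big\|\sum_i\hat a_i\hat b_i^\top\Big\|^2-n\operatorname{tr}\Gamma\operatorname{tr}\tilde\Gamma\Big)+\mathbf 1\{p>n^{1/4}\}\sum_i\hat u_i\hat v_i .$$
It is calibrated by the exact null law of $T$, which does not depend on the marginal distributions.

**Lemma 5.** *Suppose $(X,Y)\sim P_\Sigma$, $p\asymp q$, $\|\Sigma\|_{\rm op}\le1/2$ and $\theta=\theta(\Sigma)=O(\min\{n^{-1/2},p/n\})$. Let $d(X),e(Y)\in[-1,1]^n$ be zero-sum vectors, possibly randomized independently, that are equivariant and orthogonally invariant in law. Then*
$$E(d\cdot e)^2\le Cn\big\{(Ed_1^2)^{1/2}+\theta^{1/2}\big\}.$$

**Proposition 2.** *Put $w^2=n^2\operatorname{tr}\Gamma^2\operatorname{tr}\tilde\Gamma^2/(2pq)$ and $n_1=n\mathbf 1\{p>n^{1/4}\}$. Under the conditions of Theorem 1, along every sequence of laws in $\mathcal A(\theta)$,*
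$$\frac{T-\theta(w^2+\rho^2n_1)}{\sqrt{w^2+n_1}}\xrightarrow{\mathcal D}N(0,1).$$

See Appendices A.7 and A.8 for the proofs.

## 5. Summary

A sample has $\nu+n$ interpoint distances. The distance correlation $t$-test discards $n$ degrees of freedom and uses the other $\nu$. In the normal model studied here, the best rank test uses those $n$ in full, but only the fraction $\Psi(\ell/p)\Psi(\ell/q)$ of the rest.

The full efficiency that multivariate ranks enjoy in fixed dimension is therefore available, for comparable growing dimensions, exactly when $p=o(\log n)$. Beyond that range no choice of grid, cost or scores restores it. The exact constant for dimensions of different orders is not determined here.

## Appendix. Proofs of statements

### A.1. Proof of Lemma 1

Let $f_k$ be the normalized Hermite coefficient tensors of $f$, so that $\sum_k\|f_k\|^2=E\|f\|^2$. Mehler's expansion gives
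$$E\langle f,\tilde f\rangle=\sum_{k\ge0}\langle f_k,(I_n\otimes\Sigma)^{\otimes k}\tilde f_k\rangle .$$
By invariance, $\Sigma^{\otimes k}$ can be replaced by $K_k=E(U\Sigma V^\top)^{\otimes k}$, where $U$ and $V$ are independent Haar orthogonal matrices. This vanishes for odd $k$. For even $k$,
$$\|K_k\|_{\rm op}\le2^{-k},\qquad \|K_k\|_{\rm op}^2\le\|K_k\|^2=E\langle\Sigma,U\Sigma V^\top\rangle^k .$$

Realize $U$ as the polar factor of a standard normal matrix $G$. Then $E[G\mid U]=c_pU$ with $c_p\ge c\sqrt p$. Treat $V$ likewise. The quadratic chaos $\langle\Sigma,G\Sigma\tilde G^\top\rangle$ has variance $\|\Sigma\|^4$. Jensen's inequality and hypercontractivity therefore give $\|K_k\|_{\rm op}\le(Ck\theta)^{k/2}$.

Let $j\in\{2,4\}$ and $k\ge j$. Separating the cases $Ck\theta\le1/4$ and $Ck\theta>1/4$, we get
$$\|K_k\|_{\rm op}\le2^{-k}(4Ck\theta)^{j/2}\le C'\theta^{j/2}.$$
By Cauchy–Schwarz, the terms with $k\ge j$ sum to at most $C'\theta^{j/2}\Lambda$ in absolute value.

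Finally, invariance gives
$$E[f\,(X_{ia}X_{i'b}-\delta_{ii'}\delta_{ab})]=\delta_{ab}\,E[fW_{ii'}(X)]/\sqrt p .$$
This identifies the term $k=2$ with the one displayed in (3.2). $\square$

### A.2. Proof of Lemma 2

On the density of $P_\Sigma$, the derivative $\partial/\partial\Sigma_{ab}$ acts as $\sum_i\partial_{x_{ia}}\partial_{y_{ib}}$. Thus $\Delta$ acts as
$$\sum_{i,j}\Big(\sum_a\partial_{x_{ia}}\partial_{x_{ja}}\Big)\Big(\sum_b\partial_{y_{ib}}\partial_{y_{jb}}\Big).$$
The density is a convolution, and we let the derivatives fall on the density of $\sqrt{1-\varepsilon}\,(\xi,\tilde\xi)$. This yields
$$\Delta F=\sqrt{pq}\,(1-\varepsilon)^{-2}E[\phi\,\langle W(\xi),W(\tilde\xi)\rangle].$$
Given $(Z,\tilde Z)$, the pairs $(\xi,S)$ and $(\tilde\xi,\tilde S)$ are independent, with laws depending only on $Z$ and $\tilde Z$ respectively. Conditioning on $(S,\tilde S,Z,\tilde Z)$ replaces the inner product by $L$. $\square$

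### A.3. Proof of Lemma 3

(i) There are at most $n^n$ values of $S$, so $P(\mathcal E^c)\le e^{-n}$.

Identify $J\xi$ with an $(n-1)\times p$ standard normal matrix $\zeta$, and let $Q$ be its law given $(S,Z)$. On $\mathcal E$, Bayes' formula bounds the density of $Q$ relative to the standard normal law by $e^{n(\ell+1)}$. Its relative entropy $\mathrm{KL}$ is thus at most $n(\ell+1)$.

We use the variational inequality
$$E_QV\le\mathrm{KL}+\log Ee^V,$$
in which the last expectation is under the standard normal law. Take for $V$ the log likelihood ratio of iid $N(0,H/p)$ columns. Then
$$\mathrm{KL}\ge\frac p2\sum_j\Big(\frac{\lambda_j}p-1-\log\frac{\lambda_j}p\Big)\ge\frac14\sum_j\frac{(\lambda_j-p)^2}{\max(\lambda_j,p)} .$$

(ii) On $\mathcal E$, part (i) gives $p\|M\|^2\le4n(\ell+1)\max(\lambda_1,p)$. Also $E\lambda_1\le E\|\xi\|_{\rm op}^2\le C(n+p)$. The event $\mathcal E^c$ contributes at most $Cn^2e^{-n/2}$ to $E\|M\|^2$, by Cauchy–Schwarz. Hence $E\|M\|^2\le Cn\ell(1+n/p)$. Combine this with $E\|M\|^2\le E\|W(\xi)\|^2=n(n+1)$.

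(iii) Work on $\mathcal E$, with $n$ so large that $\delta n\ge2p$. Let $\Pi$ project on the eigenvectors with $\lambda_j>\delta n$. By (i), its rank satisfies
$$K\le16(\ell+1)/\delta.\tag{A.1}$$

Put $O=\zeta(\zeta^\top\zeta)^{-1/2}$. Under the standard normal law, $O$ is a uniform frame. For every positive definite $B$,
$$E\det(O^\top BO)^{-(n-1)/2}=(\det B)^{-p/2},$$
because the matrix angular central Gaussian density integrates to one [2].

Take $B=I-(1-\delta)\Pi$, and let $s_1,\dots,s_p$ be the eigenvalues of $O^\top\Pi O$. Set $r_j=-\frac12\log\{1-(1-\delta)s_j\}$. The variational inequality with $V=(n-1)\sum_jr_j$ gives
$$E_Q\sum_jr_j\le\frac{n(\ell+1)+\frac12pK\log(1/\delta)}{n-1}=(1+o(1))\ell .$$
Now $(1-\delta)^2s_j^2=(1-e^{-2r_j})^2\le\Psi(r_j)$. Since $\Psi$ is concave and increasing,
$$E_Q\sum_js_j^2\le(1+o(1))(1-\delta)^{-2}\,p\,\Psi(\ell/p).$$
Moreover,
$$\sum_{\lambda_j>\delta n}\lambda_j^2\le E_Q\|\Pi\zeta\zeta^\top\Pi\|^2\le E_Q\Big[\|\zeta\|_{\rm op}^4\sum_js_j^2\Big].$$
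Since $p=o(n)$, the event $\|\zeta\|_{\rm op}^2>(1+\delta)n$ has exponentially small unconditional probability. Its contribution to the right side tends to zero in mean. This proves (iii). $\square$

### A.4. Proof of Lemma 4

Let $\mathcal C_A=E[A\otimes A\mid Z]$. Then
$$E\langle A,\tilde A\rangle^2=E\langle\mathcal C_A,\mathcal C_{\tilde A}\rangle,\qquad E\|\mathcal C_A\|^2=\chi(A)^2 .$$
The symmetric operator $E\mathcal C_A$ commutes with permutations on an irreducible space. It is therefore $E\|A\|^2/N$ times the identity. Now apply (3.1) to $(Z,\tilde Z)$. $\square$

We record two consequences. By Jensen's inequality $\mathcal C_M\preceq2I$, so $\chi(M_{\mathcal U})^2\le2E\|M\|^2$. With $\theta=\theta(\Sigma)$, Lemmas 3 and 4 give
$$E\langle M_{\mathcal U},\tilde M_{\mathcal U}\rangle^2\le C_\varepsilon\big(n^2\gamma_p\gamma_q+\theta n^2\sqrt{\gamma_p\gamma_q}\big).\tag{A.2}$$
Next, apply (2.2) to $L$. Since $\mathcal C_M,\mathcal C_{\tilde M}\preceq2I$, the last two terms have second moments at most $4n$ and $4$ respectively.

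### A.5. Proof of Proposition 1

We may pass to subsequences. Write $\theta=\theta(\Sigma)$ and $\gamma=\gamma_p\asymp\gamma_q$, and put $m=m(M)$. Then
$$\nu_*\asymp n+n^2\gamma^2,\qquad \theta\le Cn^{-1/2},\qquad \theta n\gamma\le C .$$

Since $M_{ii}=E[W_{ii}(\xi)\mid S,Z]$, Jensen's inequality shows that the entries of $m$ are bounded in every $L^s$. It also bounds $\sum_iM_{ii}^2$ by the conditional expectation of $\sum_iW_{ii}(\xi)^2$, a sum of iid terms with mean two. Hence
$$|m|^2\le(2+o_P(1))n,\qquad m\cdot m'\prec\sqrt n.\tag{A.3}$$
For the second estimate, condition on $(Z,m')$ and use the moment bound of Section 1.2.

*Step 1. The large eigenvalues.* Fix $\delta\in(0,1/2)$. Suppose $p\le\sqrt n\,\ell^2$ and $\mathcal E$ occurs. For each $\lambda_j>\delta n$, let $y_j$ be a corresponding eigenvector of $H$ with $|y_j|^2=\lambda_j$, these vectors being orthogonal. In all other cases put $y_j=0$. By (A.1), only $O(\ell)$ indices are needed. Define
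$$G=\sum_jy_jy_j^\top,\qquad A=\frac1{\sqrt p}\Big(G-\frac{\operatorname{tr}G}{n-1}J\Big),\qquad \hat L=\langle A,\tilde A\rangle+m\cdot\tilde m .$$

We claim that for each fixed $b\ge2$,
$$\|y_j\|_{\ell_b}\prec n^{\max(1/b,1/4)},\qquad y_j\cdot y_k'\prec\sqrt n.\tag{A.4}$$
Only the case $p\le\sqrt n\,\ell^2$ needs proof.

Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^n$ whose maximum on the unit sphere is $\varrho$. Chevet's inequality and Gaussian concentration [12, Chapter 3] bound the $L^s$ norm of $\sup_{|z|=1}\|J\xi z\|_*$ by
$$C_s\big(E\|\mathbf g\|_*+\varrho\sqrt p\big),\qquad \mathbf g\sim N(0,I_n).$$
A nonzero $y_j$ satisfies
$$y_j=Hy_j/\lambda_j=E[J\xi z_j\mid S,Z],\qquad z_j=\xi^\top y_j/\lambda_j,\qquad |z_j|\le\|\xi\|_{\rm op}/\sqrt{\delta n}.$$
So $\|y_j\|_*$ obeys the same moment bound, with a constant depending on $\delta$. This is true conditionally on $Z$, and the seminorm may therefore depend on $Z$.

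The $\ell_b$ norm gives the bound $C(n^{1/b}+\sqrt p)$, which is the first claim. For the second, take $\|v\|_*^s=E[|v\cdot y_k'|^s\mid Z]$. Then $E\|\mathbf g\|_*\le C\sqrt n$. Also $\varrho\le C\sqrt p$, because
$$(v\cdot y_k)^2\le v^\top Hv=E[|\xi^\top Jv|^2\mid S,Z].$$
The resulting bound is $C(\sqrt n+p)$, and (A.4) follows.

From (A.4) we obtain
$$\langle A,A'\rangle\prec n/p,\qquad |m(A)|^2\le\frac2p\sum_iG_{ii}^2\prec n/p.\tag{A.5}$$

*Step 2. Approximation of $L$.* We show that
$$E(L-\hat L)^2\le(C\sqrt\delta+o(1))\,\nu_*,\tag{A.6}$$
with $C$ independent of $\delta$. The trace term in (2.2) is negligible. If $p>\sqrt n\,\ell^2$, the right side of (A.2) is $o(n)$, and (A.6) follows.

Otherwise put $D=M_{\mathcal U}-A_{\mathcal U}$. Since $J_{\mathcal U}=0$, on $\mathcal E$ we have
$$p\|D\|^2\le\sum_{\lambda_j\le\delta n}(\lambda_j-p)^2+Kp^2 .$$
By Lemma 3(i), the sum is at most $4\delta n^2(\ell+1)$. It is also at most $\delta n\operatorname{tr}H+np^2$, where $E\operatorname{tr}H\le np$. Use the first bound if $p>\ell$ and the second if $p\le\ell$. The event $\mathcal E^c$ is negligible as in A.3. For large $n$, this gives $E\|D\|^2\le C\delta n^2\gamma$.

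Next, $\mathcal C_D\preceq4I+2\mathcal C_{A_{\mathcal U}}$ implies $\chi(D)^2\le4E\|D\|^2+2\chi(D)\chi(A)$. Thus
$$\chi(D)\le C\sqrt\delta\,n\sqrt\gamma+2\chi(A),\qquad \chi(A)\prec n/p .$$
Write
$$\langle M_{\mathcal U},\tilde M_{\mathcal U}\rangle-\langle A_{\mathcal U},\tilde A_{\mathcal U}\rangle=\langle D,\tilde M_{\mathcal U}\rangle+\langle A_{\mathcal U},\tilde D\rangle .$$
By Lemma 4, the second moment of this difference is at most
$$C\delta n^2\gamma^2+C\sqrt\delta\,\theta n^2\gamma+C_\delta\ell^C\theta\Big(\frac{n^2\sqrt\gamma}{p}+\frac{n^2}{p^2}\Big).$$
The first two terms are at most $C\sqrt\delta\,\nu_*$. Since $\gamma\ge1/p$, the last is at most $C_\delta\ell^C(n/\sqrt p+\theta\nu_*)$. This is $o(\nu_*)$, because $\nu_*\ge n$ always and $\nu_*\ge cn^{3/2}$ when $p\le n^{1/4}$.

Finally, $A$ has trace zero, so
$$\langle A,\tilde A\rangle-\langle A_{\mathcal U},\tilde A_{\mathcal U}\rangle=m(A)\cdot m(\tilde A).$$
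By Lemma 4 and (A.5), its second moment is $\prec(n^{-1}+\theta)n^2/p^2$, which is $o(\nu_*)$. This proves (A.6).

*Step 3. Reduction to independence.* With $B=(A,m)$ we have $\hat L=\langle B,\tilde B\rangle$. By (A.3) and (A.5), $\langle B,B'\rangle\prec\sqrt{\nu_*}$.

Apply (3.1) to $E[B^{\otimes r}\mid Z]$, whose squared $L^2$ norm is $E\langle B,B'\rangle^r$. For every fixed $r$,
$$|E_\Sigma\hat L^r-E_0\hat L^r|\le C\ell^C\theta\,\nu_*^{r/2}=o(\nu_*^{r/2}).\tag{A.7}$$

*Step 4. Moments under independence.* When $\Sigma=0$, equivariance allows us to apply an independent uniform permutation $\pi$ to the second sample. We use the method of moments as in [20].

Let $x_1,\dots,x_r$ be chosen among $m$ and the $y_j$, and choose $\tilde x_1,\dots,\tilde x_r$ similarly. Then
$$E_\pi\prod_{t=1}^r(x_t\cdot\pi\tilde x_t)=\sum_{\mathcal P}\frac{s_{\mathcal P}(x)\,s_{\mathcal P}(\tilde x)}{n(n-1)\cdots(n-|\mathcal P|+1)} .$$
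Here $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$. The quantity $s_{\mathcal P}(x)$ sums $\prod_tx_t(i_t)$ over the indices whose pattern of equalities is exactly $\mathcal P$.

By inclusion–exclusion, $s_{\mathcal P}(x)$ is a fixed linear combination of the products
$$\prod_{I\in\mathcal Q}\ \sum_i\prod_{t\in I}x_t(i)$$
over the coarsenings $\mathcal Q$ of $\mathcal P$, and $\mathcal Q=\mathcal P$ has coefficient one. A singleton block makes the product vanish, since all the vectors have zero sum.

Divide by $n^{|\mathcal P|/2}$. Consider a block of $\mathcal Q$ of size $b\ge2$ formed from $j$ blocks of $\mathcal P$. By Hölder's inequality and (A.4), it contributes $\prec n^{\max(1,b/4)-j/2}$. This exponent equals $b/4$ for $(b,j)=(2,1)$ and is at most $(b-1)/4$ otherwise.

Thus only perfect pairings survive. Up to errors $\prec n^{-1/4}$, the conditional joint moments of the variables $x_t\cdot\pi\tilde x_t/\sqrt n$ equal those of $x_t^\top\Xi\tilde x_t/n$, where $\Xi$ is an independent standard normal matrix.

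Now $\hat L/\sqrt{\nu_*}$ is a quadratic polynomial in $O(\ell^2)$ such variables, with coefficients $\prec1$. Its moments therefore differ by $o(1)$ from those of
$$\frac1{\sqrt{\nu_*}}\Big\{\sum_{j,k}c_{jk}(g_{jk}^2-1)+\frac{|m||\tilde m|}{\sqrt n}\,g_0\Big\},\qquad c_{jk}=\frac{|y_j|^2|\tilde y_k|^2}{n\sqrt{pq}} .$$
Conditionally, the $g_{jk}$ are iid standard normal, and $g_0$ is standard normal and jointly normal with them. The expression in braces has conditional variance
$$\Omega=2\sum_{j,k}c_{jk}^2+|m|^2|\tilde m|^2/n .$$
Lemma 3(iii) and (A.3) give $\Omega\le4\nu_*(1+C\delta+o_P(1))$.

The ratio $\Omega/\nu_*$ is bounded in every $L^s$, because $\sum_j|y_j|^4\le\min(K\lambda_1^2,\lambda_1\operatorname{tr}H)$. Also $\max c_{jk}/\sqrt{\nu_*}$ is $O(1/\min(p,\ell))$ in every $L^s$, and so tends to zero. The conditional cumulant of order $r\ge3$ is at most $C_r\Omega(\max c_{jk})^{r-2}$.

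Along a subsequence, therefore, all moments of $\hat L/(2\sqrt{\nu_*})$ converge to those of $\sqrt\omega\,g$, where $\omega$ is independent of $g$ and $0\le\omega\le1+C\delta$. By (A.7), this also holds under $\Sigma$. The limit is determined by its moments, so we have convergence in law with uniform integrability. Convexity and (A.6) now give
$$\limsup E\Big(\frac L{2\sqrt{\nu_*}}-t\Big)_+\le E\big(\sqrt{1+C\delta}\,g-t\big)_++C\delta^{1/4}.$$
Let $\delta\to0$. $\square$

### A.6. Proof of Theorem 2 and of the upper bound in Theorem 1

*Reduction to invariant rules.* Replace $S(x)$ by $S(JxU+\mathbf 1\mu^\top)$, where $U$ is Haar orthogonal and $\mu\sim N(0,s^2I)$. Do the same independently for $\tilde S$. The new rules are equivariant and invariant.

As $s\to\infty$, the total variation distance between the laws of
$$(JXU+\mathbf 1\mu^\top,\ JY\tilde U+\mathbf 1\tilde\mu^\top)\quad\text{and}\quad(XU+\mathbf 1\mu^\top,\ Y\tilde U+\mathbf 1\tilde\mu^\top)$$
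tends to zero, uniformly in $\Sigma$. The second law is a mixture of samples from $\mathcal A(\theta(\Sigma))$. Hence the size increases, and the minimum power decreases, by arbitrarily small amounts.

*A path of alternatives.* Let $\Sigma_t$ be a matrix Brownian motion from zero whose entries have variance $t/\sqrt{pq}$. Let $\tau_0$ be the first time that $\theta(\Sigma_t)=\theta$. Let $\tau$ be the minimum of $\tau_0$ and the first time that $\|\Sigma_t\|_{\rm op}=\varepsilon/2$. Since $\theta(\Sigma_t)-t$ is a martingale, $E\tau\le\theta$.

The matrix $\Sigma_{\tau_0}$ is uniform on the sphere of radius $\sigma=(\theta\sqrt{pq})^{1/2}$. Comparison with a standard normal matrix gives
$$E\|\Sigma_{\tau_0}\|_{\rm op}\le\frac{\sigma(\sqrt p+\sqrt q)}{\sqrt{2pq/\pi}}\le\frac{2.51\,\sigma}{\sqrt{\min(p,q)}}.\tag{A.8}$$

*Proof of Theorem 2.* Take $\varepsilon=1/2$. We may assume $\theta^2n\le1$, since otherwise the bound is trivial. Then
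$$\theta n^2\sqrt{\gamma_p\gamma_q}\le n+n^2\gamma_p\gamma_q .$$
So the bounds at the end of A.4 give $EL^2\le C(n+n^2\gamma_p\gamma_q)$ at every $\Sigma$ visited before $\tau$. Lemma 2 and Itô's formula yield
$$EF(\Sigma_\tau)\le\alpha+C\theta\sqrt{n+n^2\gamma_p\gamma_q}.$$
The right side of (A.8) is below $1/8$. Doob's inequality for $(\|\Sigma_{t\wedge\tau_0}\|_{\rm op}-1/8)_+^2$ and the Poincaré inequality on the sphere give
$$P(\tau<\tau_0)\le64\operatorname{Var}\|\Sigma_{\tau_0}\|_{\rm op}\le128\,\sigma^2/(pq)\le128\,\theta .$$
The minimum power is at most $EF(\Sigma_\tau)+P(\tau<\tau_0)$, which proves the theorem. $\square$

*Upper bound in Theorem 1.* Let
$$\iota(u)=\Phi'(\Phi^{-1}(u))=\inf_t\{tu+E(g-t)_+\}.$$
This is a nonnegative concave function on $[0,1]$. For any integrable $V$ we have $E[\phi V]\le tE\phi+E(V-t)_+$. Lemma 2 and Proposition 1 therefore give
$$\frac{\Delta F(\Sigma)}{2\sqrt{pq}}\le\frac{\sqrt{\nu_*}}{(1-\varepsilon)^2}\{\iota(F(\Sigma))+\eta_n\},\qquad 0<\eta_n\to0 .$$
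Because Proposition 1 applies to arbitrary sequences, this holds uniformly over invariant tests and over $\|\Sigma\|_{\rm op}\le\varepsilon/2$, $\theta(\Sigma)\le\theta$. By concavity it survives averaging over a common seed.

Put $\beta(t)=EF(\Sigma_{t\wedge\tau})$. Itô's formula and Jensen's inequality imply
$$\beta'(t)\le(1-\varepsilon)^{-2}\sqrt{\nu_*}\,\{\iota(\beta(t))+\eta_n\}.$$
Since $(\Phi^{-1})'=1/\iota$, integration up to $t_1=(1+\varepsilon)\theta$ yields
$$\limsup\beta(t_1)\le\Phi\Big(\frac{(1+\varepsilon)h}{(1-\varepsilon)^2}-z_\alpha\Big).$$

The law of large numbers gives $P(\tau_0\le t_1)\to1$. Doob's inequality and (A.8) give $P(\tau<\tau_0)\le C\sqrt\theta/\varepsilon\to0$. Thus the minimum power is at most $\beta(t_1)+o(1)$. Let $\varepsilon\to0$. $\square$

### A.7. Proof of Lemma 5

Put $\eta=(Ed_1^2)^{1/2}$. Apply (3.2) to $f=E[dd^\top\mid X]$ and $\tilde f=E[ee^\top\mid Y]$. Their $L^2$ norms are at most $n\eta$ and $n$, so the remainder is at most $Cn\eta$. Since $Ef=E|d|^2J/(n-1)$, the constant term is at most $2n\eta^2$.

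The term linear in $\theta$ is $\frac\theta2\langle\mathcal K,\tilde{\mathcal K}\rangle$, where $\mathcal K=E[f\otimes W(X)]$ commutes with permutations. By (2.2), $\|f-f_{\mathcal U}\|^2\le2n$. Bessel's inequality shows that $f-f_{\mathcal U}$ contributes at most $C\sqrt n$ to $\|\mathcal K\|$.

By Schur's lemma, $E[f_{\mathcal U}\otimes W]$ is a multiple of the projection on $\mathcal U$. Its norm is
$$\frac{|E\langle f_{\mathcal U},W\rangle|}{\sqrt\nu}\le\frac{|E\,d^\top Wd|+Cn}{\sqrt\nu}\le C\eta\Big(\sqrt n+\frac n{\sqrt p}\Big)+C .$$
Here we used the standard bound $C(\sqrt n+n/\sqrt p)$ for the $L^2$ norm of $\|W(X)\|_{\rm op}$.

Consequently the linear term is at most
$$C\theta\Big(\sqrt n+\frac{\eta n}{\sqrt p}\Big)\Big(\sqrt n+\frac n{\sqrt p}\Big)\le Cn(\sqrt\theta+\eta),$$
because $\theta n/p$ is bounded. $\square$

### A.8. Proof of Proposition 2 and of attainment in Theorem 1

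*Existence of the partition.* Fix $R'<R$ close to $R$. By the Gaussian rate–distortion theorem [3, Chapter 10], for large $k_0$ there is a set of at most $e^{k_0R'}$ points with the following property. The mean squared distance from a standard normal vector to the set is at most $k_0(e^{-2R'}+o(1))$.

Cut each Voronoi cell by parallel hyperplanes into pieces of probability $1/\lfloor e^{k_0R}\rfloor$. Pool the remainders and cut them in the same way. The remainders have exponentially small total probability, and passing to centroids only reduces the error. This gives (4.1).

*Replacement by iid scores.* By translation invariance, take the means to be zero. Define
$$a_i=c(U^\top X_i),\qquad u_i=\psi(F_p(|X_i|^2)),$$
where $F_p$ is the $\chi^2_p$ distribution function. Define $b_i$ and $v_i$ from $Y$ likewise.

The cell counts of the $U^\top X_i$ are multinomial. Their expected total deviation from the group sizes is $O(n^{1-\delta/2})$. Since the cells are polyhedral, subtracting the sample mean changes the cell of an observation with probability $O(\ell/\sqrt n)$. Hence each coordinate of $\hat a_i-(a_i-\bar a)$ is bounded and has second moment $O(n^{-c})$ for some $c>0$.

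The hypothesis of Lemma 5 holds, because $\nu_*\ge c(n+n^2/p^2)$. Apply the lemma entry by entry, first on one side and then on the other. This gives
$$n^{-1/2}\Big\|\sum_i\hat a_i\hat b_i^\top-\sum_ia_ib_i^\top\Big\|=O_P(n^{-c'}),\qquad c'>0.\tag{A.9}$$

Suppose $p>n^{1/4}$, so that $k=o(p)$. After standardization, both $|X_i-\bar X|^2$ and $|X_i|^2$ differ by $o_P(1)$ from the standardized variable $|(I-UU^\top)X_i|^2$. The latter variables are iid, asymptotically normal, and independent of the allocation to groups. The group sizes tend to infinity.

It follows that the relative rank of observation $i$ within its group differs from $F_p(|X_i|^2)$ by $o_P(1)$. Thus $E(\hat u_1-u_1)^2\to0$, and similarly for $Y$. Lemma 5 gives
$$\sum_i\hat u_i\hat v_i-\sum_iu_iv_i=o_P(\sqrt n).\tag{A.10}$$

*Moments of the iid scores.* Condition on the frames, and put $\Sigma_0=U^\top\Sigma\tilde U$. We have $E\|\Sigma_0\|^2=\theta k\tilde k/\sqrt{pq}=O(\ell^2/n)$. So $\|\Sigma_0\|\le\ell^2/\sqrt n$ with probability tending to one.

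Since $E[c(x)x^\top]=\Gamma$, Mehler's expansion gives, entry by entry,
$$E\,a_1b_1^\top=\Gamma\Sigma_0\tilde\Gamma+O(\ell^4/n),\qquad \operatorname{Cov}(a_1\otimes b_1)=\Gamma\otimes\tilde\Gamma+O(\ell^2/\sqrt n).$$

For a fixed unit vector $z$, the variable $p|\Gamma U^\top z|^2/\operatorname{tr}\Gamma^2$ has mean one and variance at most $2/\operatorname{tr}\Gamma^2$. This variance tends to zero. Applying this to weighted averages, once for each frame, we get
$$\|\Gamma\Sigma_0\tilde\Gamma\|^2=(1+o_P(1))\,\theta\operatorname{tr}\Gamma^2\operatorname{tr}\tilde\Gamma^2/\sqrt{pq}.\tag{A.11}$$

Lemma 1 with one row gives $Eu_1v_1=(\rho^2+o(1))\theta$ and $\operatorname{Var}(u_1v_1)\to1$.

*The normal limit.* We use Yurinskii's theorem [13, Chapter 10]. Consider independent centered vectors in $\mathbb R^N$ whose third absolute moments sum to $\beta_3$. Their sum can be coupled within distance $3\eta$ of a normal vector with the same covariance, except with probability at most $CB(1+|\log B|/N)$, where $B=\beta_3N\eta^{-3}$.

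Apply this to $n^{-1/2}\sum_i(a_i\otimes b_i,u_iv_i)$. Here $N=O(\ell^2)$ and $\beta_3\prec n^{-1/2}$, and we take $\eta=n^{-1/10}$. Together with (A.9) and (A.10), this lets us replace the sums in $T$ by jointly normal variables.

The first term of $T$ then has three parts.

- Its mean is $\theta w^2+o_P(w)$, by (A.11).
- Its linear part has variance $O_P(\theta w^2n/\sqrt{pq})$. This is $o_P(w^2)$, because $\theta w$ is bounded and $n/\sqrt{pq}=o(w)$.
- Its centered quadratic part has variance $(1+o(1))w^2$ and coefficients $O(n/\sqrt{pq})=o(w)$.

The quadratic part is therefore asymptotically normal. It is also asymptotically independent of any single jointly normal variable, since one direction contributes $o_P(w)$ to it. The second term of $T$ has mean $(\rho^2+o(1))\theta n_1$ and variance $(1+o(1))n_1$. This proves Proposition 2. $\square$

*Attainment.* Pass to a subsequence along which $\ell/p\to t_\infty\in[0,\infty]$. Choose $R=\max(t_0,t_\infty)$ if $t_\infty$ is finite, and choose $R$ large otherwise. By (4.2), eventually
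$$\operatorname{tr}\Gamma^2\ge(1-C\delta)\,p\,\Psi(\ell/p).$$
Choose $\tilde R$ in the same way. Since $n=o(\nu_*)$ when $p\le n^{1/4}$, eventually $w^2+n_1\ge(1-C\delta)\nu_*$.

Apply Proposition 2 under the null hypothesis and along least favorable alternatives. It gives
$$\liminf\beta^*(\theta)\ge\Phi((1-C\delta)h-z_\alpha).$$
Letting $\delta\to0$ completes the proof of Theorem 1. $\square$
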